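\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gH}{\mathcal{H}}
\DeclareMathOperator{\wprox}{WProx}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\title[Optimal global convergence of ARWP]{Accelerated regularized Wasserstein proximal sampling converges globally at the optimal rate for Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Accelerated Regularized Wasserstein Proximal method (ARWP), a noise-free sampler with momentum introduced by Tan, Osher and Li. For a Gaussian target with condition number $\kappa$, its known discrete-time rate is $\sqrt{1-1/\kappa_T}$, where $\kappa_T\asymp\kappa$, and this rate concerns a linearized system with commuting covariances. We prove that under a three-stage parameter schedule, the nonlinear iteration converges from any nondegenerate Gaussian at the rate $(\sqrt{\kappa_T}-1)/(\sqrt{\kappa_T}+1)$, after a burn-in of $\widetilde{\mathcal O}(\sqrt\kappa)$ steps. The bound is non-asymptotic, does not depend on the dimension, and needs no commutativity. The rate cannot be improved by any schedule fixed in advance. Varying the parameters is necessary: constant parameters that converge globally have rate no better than $1-2/\kappa$. The proof combines matrix maximum principles for the precision matrix with Schur multiplier estimates for the momentum.
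\end{abstract}
\maketitle

\section{Introduction}
Let $V$ be a potential on $\R^d$, and consider the task of sampling from $\pi\propto e^{-V}$. Noise-free samplers move particles along $-\nabla V-\nabla\log\rho_t$, where $\rho_t$ is the current law. Adding momentum gives the accelerated information gradient flow \cite{TM,WL,CLTW},
\[
\dot X=P,\qquad \dot P=-aP-\nabla V(X)-\nabla\log\rho_t(X).
\]
The score $\nabla\log\rho_t$ is not available from a particle cloud. The backward regularized Wasserstein proximal method (BRWP) \cite{BRWP} uses instead the score of $\wprox_{T,V}\rho_t$, where $\wprox_{T,V}$ is the kernel operator of \cite{LLO}; see \cite{HOL,PBRWP} for further analysis. Tan, Osher and Li \cite{ARWP} inserted this score into the accelerated flow and discretized by the symplectic Euler method, obtaining ARWP.

The analysis in \cite{ARWP} treats a target $\gN(0,\Lambda)$ and a centered Gaussian initial law whose covariance commutes with $\Lambda$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\Lambda$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. For $T\le(\sqrt2-1)\lambda_{\min}$, the discrete-time result \cite[Prop.~2]{ARWP} gives a linearized system the rate
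\begin{equation}\label{eq:old}
\sqrt{1-\kappa_T^{-1}},\qquad
\kappa_T=\kappa\,\frac{\lambda_{\min}-T}{\lambda_{\min}+T}\,\frac{\lambda_{\max}+T}{\lambda_{\max}-T}.
\end{equation}
This corresponds to about $2\kappa_T\log(1/\varepsilon)$ iterations, the order expected of a method without momentum. The nonlinear results \cite[Props.~3 and~4]{ARWP} hold in continuous time. We show that the nonlinear discrete iteration needs only
\[
\tfrac12\sqrt{\kappa_T}\,\log(1/\varepsilon)+\widetilde{\mathcal O}(\sqrt\kappa)
\]
steps from an arbitrary Gaussian, and that the constant $\frac12$ is optimal.

Rates of order $\sqrt\kappa$ were recently proved for other algorithms on probability measures, and for more general targets, by Park, Jang and Chen \cite{PJC}, Nyl\"of et al.\ \cite{Nylof} and Ushiyama et al.\ \cite{Ushiyama}; see also \cite{TLG} for smooth functionals. These works minimize a convex objective over a space of transport maps, and treat the entropy using proximal or projection steps. They do not apply to ARWP, which is explicit and has no such convexity. Already in one dimension, its standard deviation moves in a double-well potential when $T>0$.

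ARWP is a heavy-ball iteration, and the rate we obtain has the form of Polyak's local rate \cite{Polyak}. For heavy-ball methods, a local rate says little about global behavior. Constant parameters provably fail to accelerate on smooth strongly convex functions \cite{GTD}, and the same is true of the standard splittings of kinetic Langevin dynamics \cite{BR}. The main work below is to enter the local regime within $\widetilde{\mathcal O}(\sqrt\kappa)$ steps, in spectral norm.

\subsection{Contributions}
The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:prox} recalls the regularized Wasserstein proximal, and expresses its action on Gaussians through identities that need no commutativity.
\item Section~\ref{sec:method} recalls ARWP and specifies a schedule for its step-size and damping.
\item Section~\ref{sec:conv} gives the global non-asymptotic rate (Theorem~\ref{thm:main}) for the whole range $0\le T<\lambda_{\min}$. It then proves that the rate is optimal (Proposition~\ref{prop:lower}), and that constant parameters cannot be both accelerated and globally convergent (Proposition~\ref{prop:const}).
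\end{itemize}
The complete proof of Theorem~\ref{thm:main} is in the appendices.

\section{Regularized Wasserstein Proximal}\label{sec:prox}
We take the inverse temperature to be one, and use the kernel formula as the definition.

\begin{definition}[\cite{LLO}]
For $T>0$ and a probability measure $\rho$,
\[
\wprox_{T,V}\rho(x)=\int\frac{\exp\big(-\frac12V(x)-\frac{|x-y|^2}{4T}\big)}{\int\exp\big(-\frac12V(z)-\frac{|z-y|^2}{4T}\big)\,dz}\,d\rho(y).
\]
For $T=0$, $\wprox_{T,V}$ is the identity.
\end{definition}

Throughout, $V(x)=x^\top Hx/2$ with $H=\Lambda^{-1}$. We write $\mu=1/\lambda_{\max}$ and $L=1/\lambda_{\min}$. We fix $\tau\in(0,1)$, assume $0\le T\le\tau\lambda_{\min}$, and put
\[
K_\pm=I\pm TH,\qquad U=HK_+^{-1}.
\]
Thus $K_+^{-1}=I-TU$, $H/2\preceq U\preceq H$, $TU\preceq\frac12$ and $1-\tau\preceq K_-\preceq1$. Scalars stand for multiples of $I$ where appropriate, and $\|\cdot\|$ is the spectral norm.

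For fixed $y$, the kernel above is the density of $\gN(K_+^{-1}y,2TK_+^{-1})$. Hence, as in \cite{BRWP},
\begin{equation}\label{eq:gauss}
\wprox_{T,V}\gN(b,\Sigma)=\gN(K_+^{-1}b,\tilde\Sigma),\qquad\tilde\Sigma=2TK_+^{-1}+K_+^{-1}\Sigma K_+^{-1}.
\end{equation}
To each $\Sigma\succ0$ we attach the symmetric matrices
\[
\Omega=\Sigma^{-1},\qquad M=H-\tilde\Sigma^{-1},\qquad\Gamma=H-2M,\qquad R=(K_+^{-1}+2T\Omega)^{-1}.
\]
The residual $M$ vanishes exactly at the stationary covariance $\Sigma_\infty=K_+\Lambda K_-$, for which $\wprox_{T,V}\gN(0,\Sigma_\infty)=\pi$.

\begin{lemma}\label{lem:alg}
For every $\Sigma\succ0$,
\begin{gather*}
\Omega R=K_+^{-1}(H-M),\qquad R=K_-+2TM=I-T\Gamma,\\
R^{-1}=I+T(2\Omega-U),\qquad\Gamma=R(2\Omega-U).
\end{gather*}
Moreover $0\prec R\preceq2$, $M\prec H$ and $T\|M\|\le1$. For two covariances $\Sigma_1,\Sigma_2$,
\begin{equation}\label{eq:diff}
M_2-M_1=-R_2(\Omega_2-\Omega_1)R_1.
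\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:gauss}, $\tilde\Sigma=R^{-1}\Sigma K_+^{-1}$, which gives the first identity. Substituting it in $I=K_+^{-1}R+2T\Omega R$ gives the second. The third is the definition of $R$, and shows that $R$ commutes with $2\Omega-U$. The first two give $(2\Omega-U)R=UK_+-2(K_+^{-1}+TU)M=\Gamma$. The inequalities follow from $0\prec R\preceq K_+$ and $\tilde\Sigma\succ0$. For $T>0$, \eqref{eq:diff} is the resolvent identity for $R$ divided by $2T$. For $T=0$ it is immediate.
\end{proof}

\section{Accelerated Regularized Wasserstein Proximal Method}\label{sec:method}
Given step-sizes $\eta_k>0$ and damping parameters $a_k>0$, ARWP starts from $P_0=0$ and iterates
\begin{equation}\label{eq:arwp}
\begin{cases}
P_{k+1}=(1-a_k\eta_k)P_k-\eta_k\big(\nabla V+\nabla\log\wprox_{T,V}\rho_k\big)(X_k),\\
X_{k+1}=X_k+\eta_kP_{k+1}.
\end{cases}
\end{equation}
As in the analysis of \cite{ARWP}, $\rho_k$ is the law of $X_k$. We take $\rho_0=\gN(b_0,\Sigma_0)$ with arbitrary $b_0\in\R^d$ and $\Sigma_0\succ0$. Let $\ell$ be any number such that
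\begin{equation}\label{eq:ell}
\ell\ge\log\frac{8\kappa}{1-\tau},\qquad e^{-\ell}\lambda_{\min}\preceq\Sigma_0\preceq e^{\ell}\lambda_{\min}.
\end{equation}

\subsection{Choice of Parameters}
The squared frequencies of the linearized covariance update will be the values of
\[
\alpha(h,h')=\frac{h(1-Th')}{1+Th}+\frac{h'(1-Th)}{1+Th'}
\]
at pairs of eigenvalues of $H$. On $[0,L]^2$ this symmetric function satisfies
\begin{equation}\label{eq:alpha}
\tfrac{1-\tau}{2}(h+h')\le\alpha\le h+h',\qquad
\partial_h\alpha=\frac{1-Th'}{(1+Th)^2}-\frac{Th'}{1+Th'}\in[-1,1].
\end{equation}
Let $\mathcal F=\alpha([\mu,L]^2)$. If $b_0\ne0$, add to $\mathcal F$ the numbers $h/(1+Th)$, $h\in[\mu,L]$, which govern the mean. Define
\[
\alpha_+=\max\mathcal F,\quad\alpha_-=\min\{\min\mathcal F,\alpha_+/2\},\quad
\kappa_T=\frac{\alpha_+}{\alpha_-},\quad q=\frac{\sqrt{\kappa_T}-1}{\sqrt{\kappa_T}+1}.
\]
By \eqref{eq:alpha}, $(1-\tau)L\le\alpha_+\le2L$ and $2\le\kappa_T\le4\kappa/(1-\tau)$. If $T\le(\sqrt2-1)\lambda_{\min}$, then $\partial_h\alpha\ge0$. If also $b_0=0$ and $\kappa\ge5$, then $\kappa_T=\alpha(L,L)/\alpha(\mu,\mu)$, which is the quantity in \eqref{eq:old}.

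\begin{definition}[Schedule]\label{def:sched}
Given constants $c_0,A,B>0$, run \eqref{eq:arwp} in three stages, counting $j$ from $0$ in each.
\begin{enumerate}
\item Let $\xi_j=2L\exp(\ell-(1-\tau)c_0j/8)$. While $\xi_j\ge4L/(1-\tau)$, take
\[
\eta_j^2=c_0(T+1/\xi_j),\qquad a_j\eta_j=1.
\]
\item Let $r=B\ell^4$. For $n_2=\lceil Ar\sqrt\kappa\,\rceil$ steps, take
\[
\eta^2=\frac{\ell}{rL},\qquad1-a_j\eta=\frac{j}{j+r}.
\]
\item From then on, take
\[
\eta=\frac{2}{\sqrt{\alpha_+}+\sqrt{\alpha_-}},\qquad a_0\eta=1,\qquad1-a_j\eta=q^2\quad(j\ge1).
\]
\end{enumerate}
\end{definition}

Stage 1 consists of BRWP steps. Stage 2 uses the generalized Nesterov damping of Su, Boyd and Cand\`es \cite{SBC}, and Stage 3 uses Polyak's parameters \cite{Polyak}. The step-size changes only when the momentum is reset, so the schedule is a succession of runs of \cite[Alg.~1]{ARWP}. It depends on $\Lambda$ and $\Sigma_0$ only through $\lambda_{\min}$, $\lambda_{\max}$ and $\ell$.

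\section{Convergence for Quadratic Potentials}\label{sec:conv}
We first derive an exact recursion for the residual $M$. We then state the convergence theorem, and prove the two results that show its sharpness. The covariance error is measured by
\[
\err(\Sigma)=\big\|\Lambda^{-1/2}(\Sigma-\Sigma_\infty)\Lambda^{-1/2}\big\|.
\]

\subsection{Discrete-Time Covariance Update}
Let $\gL(X)=UXK_-+K_-XU$. In an eigenbasis of $H$, with eigenvalues $h_i$, this map multiplies the entry $X_{ij}$ by $\alpha(h_i,h_j)$. Put $\gamma_0=0$ and $\gamma_k=(1-a_k\eta_k)\eta_k/\eta_{k-1}$. Up to scaling, the recursion for $G_k$ below is the one in the appendix of \cite{ARWP}.

\begin{lemma}\label{lem:update}
Set $G_{-1}=0$, $b_{-1}=b_0$ and $J_k=G_k(I+G_k)^{-1}$. As long as the matrices $I+G_k$ are invertible, $\rho_k=\gN(b_k,\Sigma_k)$, where $G_k$ is symmetric and
\begin{gather}
G_k=\gamma_kJ_{k-1}-\eta_k^2M_k,\qquad\Sigma_{k+1}=(I+G_k)\Sigma_k(I+G_k),\label{eq:G}\\
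b_{k+1}=b_k+\gamma_k(b_k-b_{k-1})-\eta_k^2(I+TM_k)Ub_k,\label{eq:mean}\\
M_{k+1}-M_k=(H-M_{k+1})K_+^{-1}G_kR_k+R_{k+1}J_kK_+^{-1}(H-M_k).\label{eq:M}
\end{gather}
The right side of \eqref{eq:M} equals $\gL(G_k)+Q_k$, with
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_k={}&2TUG_kM_k-K_-J_kK_+^{-1}M_k-K_-G_kJ_kU\\
&+2TM_{k+1}J_kU-M_{k+1}K_+^{-1}G_kK_-\\
&-2TM_{k+1}(K_+^{-1}G_k+J_kK_+^{-1})M_k.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:gauss}, the vector field in \eqref{eq:arwp} is
\[
f_k(x)=Hx-(H-M_k)(x-K_+^{-1}b_k)=M_k(x-b_k)+(I+TM_k)Ub_k.
\]
Eliminating $P_k$ gives $X_{k+1}=X_k+\gamma_k(X_k-X_{k-1})-\eta_k^2f_k(X_k)$. Taking expectations yields \eqref{eq:mean}. By induction $X_{k+1}-b_{k+1}=(I+G_k)(X_k-b_k)$, which yields \eqref{eq:G}. Since $(I+G_k)^{-1}=I-J_k$, we have $\Omega_k-\Omega_{k+1}=\Omega_{k+1}G_k+J_k\Omega_k$. Now Lemma~\ref{lem:alg} gives \eqref{eq:M}. Expanding with $R=K_-+2TM$ and $J_k=G_k-G_kJ_k$ gives \eqref{eq:Q}.
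\end{proof}

\subsection{Non-Linearized Non-Asymptotic Discrete-Time Convergence}

\begin{theorem}\label{thm:main}
For each $\tau\in(0,1)$ there are constants $c_0,A,B,C_*$, depending only on $\tau$, with the following property. Let $d\ge1$, $\Lambda\succ0$ and $0\le T\le\tau\lambda_{\min}$, and let $\rho_0=\gN(b_0,\Sigma_0)$ and $\ell$ satisfy \eqref{eq:ell}. Run ARWP with the schedule of Definition~\ref{def:sched}. Then there is $N\le C_*\sqrt\kappa\,\ell^4$ such that for all $k\ge0$,
\begin{equation}\label{eq:main}
\err(\Sigma_{N+k})\le(k+1)^3q^k,\qquad|\Lambda^{-1/2}b_{N+k}|\le(k+1)q^k\,|\Lambda^{-1/2}b_0|.
\end{equation}
Moreover, with $C'$ depending only on $\tau$ and $\ell$,
\begin{equation}\label{eq:relative}
\err(\Sigma_k)\le C'(k+1)^3q^k\err(\Sigma_0)\qquad(k\ge0).
\end{equation}
\end{theorem}

The proof is given in Appendices~\ref{app:linear}--\ref{app:proof}, and runs as follows. Stage 1 brings $\Omega$ below a multiple of $L$. In Stage 2, low frequencies are overdamped, while oscillations at high frequencies die out faster than the damping changes. The iterates therefore follow the first-order BRWP flow up to a small perturbation, and $k$ steps cover a time of order $k^2$. Two maximum principles show that the perturbed flow drives $\|M\|$ far below $\mu$. From there, the linear part of Stage 3 dominates.

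\begin{corollary}
For $\varepsilon\in(0,\frac12]$, we have $\err(\Sigma_k)\le\varepsilon$ and $|\Lambda^{-1/2}b_k|\le\varepsilon|\Lambda^{-1/2}b_0|$ as soon as
\[
k\ge\tfrac12\sqrt{\kappa_T}\,\log\frac1\varepsilon+C\sqrt\kappa\,\Big(\ell^4+\log\log\frac e\varepsilon\Big),
\]
where $C$ depends only on $\tau$. For such $k$,
\[
\mathrm{D_{KL}}(\wprox_{T,V}\rho_k\,\|\,\pi)\le\tfrac12\varepsilon^2\big(d+|\Lambda^{-1/2}b_0|^2\big).
\]
\end{corollary}
\begin{proof}
Use \eqref{eq:main} with $q\le e^{-2/\sqrt{\kappa_T}}$ and $\log\kappa_T\le\ell$. For the last claim, use $\tilde\Sigma_k-\Lambda=K_+^{-1}(\Sigma_k-\Sigma_\infty)K_+^{-1}$, the formula for the divergence between Gaussians, and $x-\log(1+x)\le x^2$ for $|x|\le\frac12$.
\end{proof}

\begin{remark}
The linear update behind \eqref{eq:old} is the explicit Euler discretization of the linearized flow. The linearization of the symplectic scheme \eqref{eq:arwp} is instead a heavy-ball recursion, which accounts for the square root. The gain from regularization found in \cite{ARWP} persists: for $b_0=0$, $T=(\sqrt2-1)\lambda_{\min}$ and large $\kappa$, we have $\kappa_T\approx\kappa/(1+\sqrt2)$.
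\end{remark}

\subsection{Optimality of the Rate}
The classical Chebyshev argument shows that $q$ cannot be lowered in \eqref{eq:relative}.

\begin{proposition}\label{prop:lower}
Fix $\lambda_{\min},\lambda_{\max},T$, let $b_0=0$, and assume $\max\mathcal F\ge2\min\mathcal F$. For any $k$ and any parameters $(\eta_j,a_j)_{j<k}$, there is a $4\times4$ matrix $\Lambda$ with these extreme eigenvalues such that
\[
\limsup_{\Sigma_0\to\Sigma_\infty}\frac{\err(\Sigma_k)}{\err(\Sigma_0)}\ge q^k.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:update}, the linearization at $\Sigma_\infty$ is
\begin{equation}\label{eq:lin}
G_j=\gamma_jG_{j-1}-\eta_j^2M_j,\qquad M_{j+1}=M_j+\gL(G_j).
\end{equation}
It gives $M_k=p(\gL)M_0$, where $p$ has degree at most $k$, satisfies $p(0)=1$, and depends only on the parameters. To first order $\Sigma-\Sigma_\infty=K_+\Lambda M\Lambda K_+$, so the derivative of $\Sigma_0\mapsto\Sigma_k$ is also $p(\gL)$. By the extremal property of Chebyshev polynomials \cite{Rivlin},
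\[
\max_{[\alpha_-,\alpha_+]}|p|\ge\frac{2q^k}{1+q^{2k}}\ge q^k.
\]
By continuity $\mathcal F=[\alpha_-,\alpha_+]$, so the maximum is attained at some $\alpha(h,h')$. Take $H=\diag(h,h',\mu,L)$, and perturb the $(1,2)$ and $(2,1)$ entries of $\Sigma_\infty$.
\end{proof}

\subsection{Comparison with Constant Damping}
Polyak's parameters cannot simply be used from the start.

\begin{proposition}\label{prop:const}
Let $0<T<\lambda_{\min}$ and $\kappa\ge2$, and let $\eta,a$ be constant with $0<a\eta<1$. Suppose that \eqref{eq:lin} has spectral radius $\varrho<1$, and that $\Sigma_k\to\Sigma_\infty$ for every $\Sigma_0\succ0$ commuting with $\Lambda$. Then $\varrho\ge1-2/\kappa$.
\end{proposition}
\begin{proof}
Put $\gamma=1-a\eta$ and $k_+=1+TL$. In an eigendirection of $\lambda_{\min}$, the centered particle is $x_k$ times a fixed standard normal variable, where $x_{-1}=x_0>0$ and
\[
x_{k+1}=x_k+\gamma(x_k-x_{k-1})-\eta^2\Big(Lx_k-\frac{k_+^2x_k}{x_k^2+2Tk_+}\Big).
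\]
The nonzero fixed points $\pm x_*$ are asymptotically stable because $\varrho<1$. By assumption $x_k^2\to x_*^2$. Hence the force tends to zero, $x_{k+1}-x_k\to0$, and $x_k$ converges to $x_*$ or to $-x_*$.

The number of sign changes of $(x_k)$, ignoring zeros, is therefore finite. It is also locally constant in $x_0$. Indeed, stability excludes late sign changes for nearby orbits, and $x_k=0$ forces $x_{k+1}=-\gamma x_{k-1}\ne0$. The number is zero for $x_0=x_*$, and so for every $x_0>0$.

As $x_0\to\infty$, the sequence $x_k/x_0$ tends to a nonnegative, nonzero solution of $y_{k+1}=(1+\gamma-\eta^2L)y_k-\gamma y_{k-1}$. The characteristic roots must then be positive, that is, $\eta^2L\le(1-\sqrt\gamma)^2$. Now let $\alpha=\alpha(\mu,\mu)\le2\mu\le L$. The corresponding mode of \eqref{eq:lin} has characteristic equation $(1-z)(z-\gamma)=\eta^2\alpha z$, which has a root $z\in[\sqrt\gamma,1)$. Thus $1-z\le\eta^2\alpha/(1-\sqrt\gamma)\le2/\kappa$.
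\end{proof}

\begin{remark}
The same count of sign changes applies to the one-dimensional flow with target variance $\lambda$. For $0<T<\lambda$ and $0<a<2\lambda^{-1/2}$, it shows that some initial variance does not lead to the stationary one. The convergence statement in the underdamped case of \cite[Prop.~3]{ARWP} thus needs a restriction on the initial data. This is consistent with the Lyapunov inequality there, whose coefficient vanishes at zero variance.
\end{remark}

\section{Discussion}
We have determined the optimal rate of ARWP for Gaussian distributions, and shown that it is attained globally with no dependence on the dimension. Like the analysis in \cite{ARWP}, ours concerns the infinite-particle iteration with a Gaussian target and initial law. Finite particle systems and other targets remain open. We have not optimized the factor $\ell^4$ or the constants, and the lower bound does not cover parameters chosen adaptively from the iterates.

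\appendix

\section{Two linear estimates}\label{app:linear}
In the appendices we work in an eigenbasis of $H$. Linear maps on matrices carry the norm induced by $\|\cdot\|$. The constants of the schedule are chosen in the order $c_0$ (small), $A$ (large), $B$ (large). The letters $c,C$ denote positive constants that depend only on $\tau$, and not on $A$ or $B$. A constant $C_A$ may also depend on $A$, and $C_B$ on both $A$ and $B$. By \eqref{eq:ell}, $\ell\ge2$ and $\kappa\le e^\ell$.

Entrywise multiplication by bounded numbers need not be bounded in spectral norm uniformly in $d$. We use the following instance of the standard factorization criterion for Schur multipliers; see \cite{BS}.

\begin{lemma}\label{lem:schur}
Let $0\le x_-\le x_+$, and let $\phi_i\in C^1[x_-,x_+]$ satisfy $|\phi_i(x)|+|\phi_i'(x)|\le\Theta/(1+x)$. For any points $x_j\in[x_-,x_+]$ and any rectangular matrix $X$,
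\[
\big\|(\phi_i(x_j)X_{ij})_{ij}\big\|\le2\Theta\|X\|.
\]
The same holds with rows and columns exchanged.
\end{lemma}
\begin{proof}
The formula $\phi_i(x)=e^{x_--x}\phi_i(x_-)+\int_{x_-}^xe^{t-x}(\phi_i+\phi_i')(t)\,dt$ expresses $\phi_i(x_j)$ as an inner product $\langle f_i,g_j\rangle$ in $\R\oplus L^2$, with $\|f_i\|\le2\Theta$ and $\|g_j\|\le1$. For unit vectors $u,v$,
\[
\sum_{i,j}u_i\phi_i(x_j)X_{ij}v_j=\big\langle(u_if_i)_i,(X\otimes\mathrm{Id})(v_jg_j)_j\big\rangle\le2\Theta\|X\|.\qedhere
\]
\end{proof}

Next consider a scalar oscillator with damping $a_j\in[0,1]$. Let $\gamma_j=1-a_j$ and
\[
\Phi_j(\omega)=\begin{pmatrix}1-\omega^2&\gamma_j\omega\\-\omega&\gamma_j\end{pmatrix},\qquad\gH(z)=z_1^2-\omega z_1z_2+z_2^2.
\]
Direct computation gives
\begin{equation}\label{eq:energy}
\gH(\Phi_jz)-\gH(z)=-(1-\gamma_j^2)z_2^2+a_j\omega z_1z_2\le-a_jz_2^2+a_j\omega z_1z_2.
\end{equation}

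\begin{lemma}\label{lem:osc}
Let $\delta>0$ be small enough in terms of $\tau$. Suppose that $0<a\le\delta$, that $\frac{1-\tau}2\delta a^2\le\omega^2\le2\delta^3$, and that $a_i\in[a,2a]$ for $j\le i<k$. Then
\[
\|\Phi_{k-1}(\omega)\cdots\Phi_j(\omega)\|\le2e^{-c\delta a(k-j)}.
\]
\end{lemma}
\begin{proof}
Let $\vartheta=(1-\tau)\delta a/32$ and $\mathcal V(z)=\gH(z)+\vartheta z_2(z_1/\omega-z_2)$. Since $\omega$, $\vartheta$ and $\vartheta/\omega$ are small, $\frac12|z|^2\le\mathcal V(z)\le2|z|^2$. Using \eqref{eq:energy},
\[
\mathcal V(\Phi_iz)-\mathcal V(z)\le-az_2^2+a_i\omega z_1z_2+\vartheta(z_2^2-z_1^2)-\vartheta a_iz_1z_2/\omega.
\]
We have $4a\omega^2\le\vartheta/4$ and $4\vartheta a^2/\omega^2\le a/4$. By Young's inequality, each mixed term is therefore at most $\frac\vartheta4z_1^2+\frac a4z_2^2$. The right side is then at most $-\frac\vartheta2|z|^2\le-\frac\vartheta4\mathcal V(z)$.
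\end{proof}

\section{The perturbed first-order flow}\label{app:flow}
We consider continuous, piecewise $C^1$ curves $\Omega(s)\succ0$ such that
\begin{equation}\label{eq:flow}
\Omega'=(M+\gE)\Omega+\Omega(M+\gE).
\end{equation}
Here $M,\Gamma,R$ are attached to $\Omega(s)^{-1}$, and $\gE(s)$ is symmetric. For $\gE=0$ this is the continuous-time BRWP flow. By Lemma~\ref{lem:alg},
\begin{equation}\label{eq:Mflow}
M'=-\gL_M(M+\gE),
\end{equation}
where, for symmetric $S$ and $X$,
\[
\gL_S(X)=(H-S)K_+^{-1}X(K_-+2TS)+(K_-+2TS)XK_+^{-1}(H-S).
\]
Note that $\gL_0=\gL$. We shall test matrix inequalities on a null vector at the first time of contact, as in Hamilton's tensor maximum principle \cite{Hamilton}. Time derivatives at such a contact are taken from the left.

Let $\xi=\xi(\Omega)$ be the largest eigenvalue of $2\Omega-U$. Put $\hat\xi=\xi/(1+T\xi)$ and $\xi_*=2L/(1-\tau)$. By Lemma~\ref{lem:alg}, $\hat\xi$ is the largest eigenvalue of $\Gamma$, so
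\begin{equation}\label{eq:Mxi}
-\hat\xi/2\preceq M\preceq L.
\end{equation}

\begin{lemma}\label{lem:upper}
If $\xi\ge\xi_*$, then $\hat\xi\ge L$. Along \eqref{eq:flow}, we have $\xi'\le-\frac{1-\tau}4\xi\hat\xi$ at almost every time at which $\xi\ge\xi_*$ and $\|\gE\|\le\frac{1-\tau}{12}\hat\xi$.
\end{lemma}
\begin{proof}
First, $L/\hat\xi=L/\xi+TL\le(1+\tau)/2$. A unit top eigenvector $v$ of $2\Omega-U$ satisfies $2\Omega v=(U+\xi)v$ and $2Mv=(H-\hat\xi)v$. The function $\xi$ is Lipschitz in time, and almost everywhere
\[
\xi'=2v^\top\Omega'v=v^\top(U+\xi)(H-\hat\xi)v+2v^\top(U+\xi)\gE v\le-\tfrac{1-\tau}2\xi\hat\xi+3\xi\|\gE\|.\qedhere
\]
\end{proof}

Let $s_0=\ell/L$. For $s_0\le s\le9A^2\kappa s_0$, define
\[
\bar m(s)=\frac{A\ell}s,\qquad m(s)=\bar m(s)\,e^{-(\mu s/A-\ell)_+},\qquad\hat m=\max\{m,\mu\}.
\]
On this interval,
\begin{equation}\label{eq:m}
m\le\bar m\le\min\{\hat m,AL\},\qquad0\le-\frac{m'}m\le\frac1s+\frac\mu A\le\min\Big\{\frac{2\hat m}A,10\bar m\Big\}.
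\end{equation}

\begin{lemma}\label{lem:flow}
Let $C_0>0$ depend only on $\tau$. If $A$ is large enough in terms of $\tau$, and $\epsilon>0$ is small enough in terms of $\tau$ and $A$, then the following holds. Let $\Omega$ solve \eqref{eq:flow} on $[s_0,s_*]$, where $s_*\le9A^2\kappa s_0$. Suppose that
\[
\Omega(s_0)\succeq e^{-C_0\ell}L,\qquad\xi(\Omega(s_0))\le2\xi_*,
\]
and that $\|M\|\le m$ and $\|\gE\|\le\epsilon m/\ell$ on $[s_0,s_*]$. Then $\|M\|\le\frac34m$ on $[s_0,s_*]$.
\end{lemma}
\begin{proof}
We have $\|\gE\|\le\epsilon A/s\le\epsilon AL$. For small $\epsilon$, Lemma~\ref{lem:upper} keeps $\xi\le2\xi_*$, so
\begin{equation}\label{eq:Rlow}
R\succeq(1+2T\xi_*)^{-1}\ge(1-\tau)/4.
\end{equation}

\smallskip\noindent\textbf{Step 1: a lower barrier for $\Omega$.}
Let $\theta_0=e^{-(C_0+4)\ell}$. We claim that
\begin{equation}\label{eq:barrier}
\Omega(s)\succ\theta(U-\nu)\quad\text{for all }\theta\in[\theta_0,\tfrac12],\qquad\text{where }\nu=\frac{\log(\theta/\theta_0)-1}{2s}.
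\end{equation}
Consider $s=s_0$. If $\log(\theta/\theta_0)\ge2\ell+1$, then $\nu\ge L$ and \eqref{eq:barrier} is trivial. Otherwise $\theta(U-\nu)\preceq2L\theta_0e^{2\ell+1}<e^{-C_0\ell}L$, and it holds as well.

Suppose that \eqref{eq:barrier} first fails at time $s$, for some $\theta$ and a unit null vector $v$. Put $w=(U-\nu)v$, so that $\Omega v=\theta w$. Keeping $v$ fixed, let $f(\theta,s)=v^\top(\Omega-\theta(U-\nu))v$. At the contact, $\partial_sf\le0$.

If $\theta>\theta_0$, then $0\ge\partial_\theta f=-w^\top v+\frac1{2s}$. If $\theta=\theta_0$, then $w^\top v\ge-\nu=\frac1{2s}$. In both cases
\[
|w|\ge w^\top v\ge\frac1{2s},\qquad-\frac1{2s}\le\nu\le v^\top Uv,\qquad\zeta:=1-T\nu\in[\tfrac12,2].
\]
Lemma~\ref{lem:alg} gives $\Gamma v=-(1-2\theta)Rw-\nu Rv$ and $Rv=v-T\Gamma v$. Hence $\zeta\Gamma v=-(1-2\theta)Rw-\nu v$. Also $\zeta Hv=K_+w+\nu v$. Subtracting,
\[
2\zeta Mv=2\nu v+\big(K_++(1-2\theta)R\big)w.
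\]
Now $\partial_sf=2\theta w^\top(M+\gE)v-\theta\nu/s$ and $\zeta\nu\le\nu$. Therefore
\begin{align*}
\frac\zeta\theta\,\partial_sf&\ge\nu\Big(2w^\top v-\frac1s\Big)+|w|^2-4|w|\|\gE\|\\
&\ge|w|^2-\frac{|w|}s+\frac1{2s^2}-4|w|\|\gE\|\ge\frac{|w|^2}2-4|w|\|\gE\|.
\end{align*}
This is positive if $\epsilon A<\frac1{16}$, a contradiction. Taking $\theta=\frac12$ in \eqref{eq:barrier} and using $\Gamma=R(2\Omega-U)$, where the factors commute, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma\succeq-(C_0+4)\ell/s\succeq-C\hat m/A.
\end{equation}

\smallskip\noindent\textbf{Step 2: removing the linear effect of $\gE$.}
The map $t\gL e^{-t\gL}$ multiplies entries by $\phi=t\alpha e^{-t\alpha}$. In the variable $x=\sqrt{th'}$, \eqref{eq:alpha} gives $t\alpha\ge c(\mu t+x^2)$ and
\[
|\phi|+|\partial_x\phi|\le(1+2x)(1+t\alpha)e^{-t\alpha}\le\frac{Ce^{-c\mu t}}{1+x}.
\]
Apply Lemma~\ref{lem:schur} for $t\ge1/L$, and use $\|\gL\|\le2L$ for $t\le1/L$. This yields
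\[
\|\gL e^{-t\gL}\|\le C\min\{L,1/t\}\,e^{-c\mu t}.
\]
Let $Y$ solve $Y'=-\gL(Y+\gE)$ with $Y(s_0)=0$. For $t\le s$ we have $m(t)\le m(s)\frac ste^{\mu(s-t)/A}$. For large $A$, it follows that
\[
\|Y(s)\|\le\frac{C\epsilon\,m(s)}\ell\int_{s_0}^s\min\Big\{L,\frac1{s-t}\Big\}\frac st\,dt\le\frac{C\epsilon\,m(s)}\ell\big(1+\log(Ls)\big)\le C_A\epsilon\,m(s).
\]
Put $S=M-Y$, $\Gamma_S=H-2S$ and $R_S=K_-+2TS=I-T\Gamma_S$. Since $T\|Y\|\le C_A\epsilon$, the bounds \eqref{eq:Rlow} and \eqref{eq:Gamma} give, for small $\epsilon$,
\begin{equation}\label{eq:S}
\tfrac{1-\tau}8\preceq R_S\preceq3,\qquad\Gamma_S\succeq-C\hat m/A.
\end{equation}
The map $S\mapsto\gL_S$ is $C$-Lipschitz on $\{T\|S\|\le2\}$. By \eqref{eq:Mflow},
\begin{equation}\label{eq:Sflow}
\|S'+\gL_S(S)\|=\|(\gL_M-\gL_S)(S)+(\gL_M-\gL)(Y+\gE)\|\le C_A\epsilon\,m^2.
\end{equation}

\smallskip\noindent\textbf{Step 3: a maximum principle for $S$.}
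Let $\sigma=m/2$. We claim that
\begin{equation}\label{eq:two}
-\sigma K_-\prec S\prec\sigma.
\end{equation}
At $s_0$ we have $\|S\|\le\xi_*$ by \eqref{eq:Mxi}, while $\sigma=AL/2$. So \eqref{eq:two} holds there for large $A$. Suppose that it fails at some first time. Then one of the matrices $P=\sigma-S$ and $P=S+\sigma K_-$ has a unit null vector $y$, and $0\preceq P\preceq2\sigma$. Put
\[
v=R_Sy,\qquad p=K_+^{-1}(H-S)y.
\]
Then $y^\top\gL_S(S)y=2p^\top Sv$. Direct computation gives $2p-Uv=\Gamma_Sy$, and hence $v=y+T(Uv-2p)$. Since $Py=0$ and $TU\preceq\frac12$,
\begin{equation}\label{eq:key}
p^\top Pv=T\big(p^\top PUv-2p^\top Pp\big)\le\frac T8(Uv)^\top P(Uv)\le\frac\sigma8v^\top Uv.
\end{equation}

\emph{Case $P=\sigma-S$.} By \eqref{eq:key} and \eqref{eq:S}, and since $R_S$ commutes with $\Gamma_S$,
\[
2p^\top Sv\ge\sigma\big(\tfrac34v^\top Uv+y^\top R_S\Gamma_Sy\big)\ge\sigma\big(\tfrac34v^\top Uv-C\hat m/A\big).
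\]
Here $v=(K_-+2T\sigma)y$, so $v^\top Uv\ge c\,y^\top Hy$. Moreover $y^\top Hy\ge\mu$, and $y^\top Hy=m+y^\top\Gamma_Sy\ge m-C\hat m/A$. For large $A$, we conclude that $y^\top\gL_S(S)y\ge c\sigma\hat m$.

\emph{Case $P=S+\sigma K_-$.} Now $v=(1-2T\sigma)K_-y$. Since $y^\top v\ge(1-\tau)/8$, we have $(1-\tau)/8\le1-2T\sigma\le1$. Therefore
\[
p^\top K_-v=(1-2T\sigma)\,y^\top K_-^2\big(U+\sigma K_+^{-1}K_-\big)y\ge\max\{v^\top Uv,\ c(\mu+\sigma)\}.
\]
By \eqref{eq:key}, $y^\top\gL_S(S)y\le\frac\sigma4v^\top Uv-2\sigma p^\top K_-v\le-c\sigma\hat m$.

In either case, \eqref{eq:m} and \eqref{eq:Sflow} give
\[
y^\top P'y\ge\sigma\hat m\,(c-2/A-C_A\epsilon)>0.
\]
This is impossible at a first contact, so \eqref{eq:two} holds. Finally $\|M\|\le\|S\|+\|Y\|\le\frac34m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We restart the index at $0$ in each stage. The first momentum coefficient of each stage is zero, so Lemma~\ref{lem:update} applies with $G_{-1}=0$ and $b_{-1}=b_0$.

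In Stages 2 and 3 we also rescale space by $1/\eta$. This multiplies $H,\Omega,M,\mu,L$ by $\eta^2$, divides $T$ by $\eta^2$, and replaces $a_j$ by $a_j\eta$. It leaves $K_\pm$, $R$, $\kappa$ and $\err$ unchanged, and makes the step-size equal to one.

\subsection{Stage 1}
We show by induction that $\xi(\Omega_j)\le\xi_j$. For $j=0$ this follows from \eqref{eq:ell}. Suppose that it holds for $j$ and that step $j$ is performed. Then $\xi_j\ge2\xi_*$ and $\eta_j^2=c_0/\hat\xi_j$, where $\hat\xi_j=\xi_j/(1+T\xi_j)\ge L$. By \eqref{eq:Mxi}, $\|M_j\|\le\hat\xi_j$, so $\|G_j\|\le c_0$.

Put $N_j=-\eta_j^{-2}\log(I+G_j)$ and $\Omega(t)=e^{tN_j}\Omega_je^{tN_j}$ for $0\le t\le\eta_j^2$. This curve joins $\Omega_j$ to $\Omega_{j+1}$, and solves \eqref{eq:flow} with $\gE=N_j-M(t)$. We have $\|N_j-M_j\|\le c_0\hat\xi_j$, and $\|M'\|\le4(L+\|M\|)\|N_j\|$ by \eqref{eq:Mflow}. Gr\"onwall's inequality gives $\|\gE\|\le Cc_0\hat\xi_j$, with an absolute constant $C$.

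Whenever $\xi\ge\xi_j/2$, we have $\xi\ge\xi_*$ and $\hat\xi\ge\hat\xi_j/2$. For small $c_0$, Lemma~\ref{lem:upper} then gives $\xi'\le-\frac{1-\tau}8\hat\xi_j\xi$. Hence $\xi(\Omega_{j+1})\le\max\{\xi_j/2,\xi_{j+1}\}=\xi_{j+1}$.

We now fix $c_0$. The stage has at most $C\ell$ steps. Each multiplies $\|\Sigma\|$ by at most $(1+c_0)^2$, and $|b|$ by at most $1+2c_0$. At the end of the stage,
\begin{equation}\label{eq:stage1}
\xi(\Omega)\le2\xi_*,\qquad\Omega\succeq e^{-C_0\ell}L,
\end{equation}
with $C_0$ depending only on $\tau$, and $|b|$ has grown by a factor of at most $e^{C\ell}$.

\subsection{Stage 2}
After rescaling, $L=\ell/r$, $a_k=r/(k+r)$, $\gamma_k=1-a_k$ and $s_0=r$. Define
\[
s_k=r+k+\frac{k(k-1)}{2r},\qquad m_k=m(s_k),\qquad\delta=\Big(\frac{A\ell}r\Big)^{1/3}=\frac{(A/B)^{1/3}}\ell.
\]
We can make $\delta\ell$ as small as we wish by increasing $B$. We have $s_{k+1}-s_k=1/a_k$ and $r/4\le a_k^2s_k\le r$. In particular,
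\[
\tfrac14A^2\kappa s_0\le s_{n_2}\le9A^2\kappa s_0,\qquad1/a_k\le3A\sqrt\kappa\quad(k\le n_2).
\]
Using \eqref{eq:m}, we also obtain, within the stage,
\begin{equation}\label{eq:scales}
L\le\delta^3,\quad m_k\le4\delta^3a_k^2,\quad0\le a_k-a_{k+1}\le\delta^3a_k^2,\quad0\le\log\frac{m_k}{m_{k+1}}\le40\delta^3a_k.
\end{equation}
The next lemma says that the momentum step $G_k$ is close to a first-order step of length $1/a_k$.

\begin{lemma}\label{lem:momentum}
Let $B$ be large enough in terms of $\tau$ and $A$, and let $k\le n_2$. Define $G_k$ by \eqref{eq:G} with the parameters of Stage 2. If $\|M_j\|\le m_j$ for all $j\le k$, then
\[
\|G_k\|\le2m_k/a_k,\qquad\|H^{1/2}G_k\|\le m_k,\qquad\|a_kG_k+M_k\|\le C\delta m_k.
\]
\end{lemma}
\begin{proof}
For $k=0$ we have $G_0=-M_0$ and $a_0=1$, so the claims hold. Let $k\ge1$, and assume the first two bounds for all smaller indices. Write $a=a_k$ and $m=m_k$. By \eqref{eq:scales}, $\|J_{k-1}\|\le(1+C\delta^3a)\,2m/a$. Hence
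\[
\|G_k\|\le(1-a)(1+C\delta^3a)\,2m/a+m\le2m/a.
\]

Let $n=\lceil\delta^{-2}/a\rceil$. Since $1/r\le\delta^3$, we have $n+2\le4\delta(k+r)$. With \eqref{eq:scales}, this gives
\[
a\le a_j\le2a,\qquad m\le m_j\le2m\qquad\text{for }\max\{0,k-n-2\}\le j\le k.
\]
Apart from $G_{-1}=J_{-1}=0$, only these indices occur below.

\smallskip\noindent\textbf{Step 1: a damped wave equation.}
Put $D_j=G_j-G_{j-1}$. By \eqref{eq:G}, $D_j=-M_j-a_jJ_{j-1}-G_{j-1}J_{j-1}$, so $\|D_j\|\le Cm$. Subtract consecutive instances of \eqref{eq:G}, and use Lemma~\ref{lem:update} together with $J_j-J_{j-1}=(I-J_j)D_j(I-J_{j-1})$. For $j<k$ this gives
\begin{gather}
D_{j+1}=\gamma_jD_j-\gL(G_j)+F_j,\label{eq:wave}\\
F_j=(a_j-a_{j+1})J_j-\gamma_jJ_jD_j(I-J_{j-1})-\gamma_jD_jJ_{j-1}-Q_j.\notag
\end{gather}
Let $W=I+H^{1/2}/a$. We claim that
\begin{equation}\label{eq:F}
F_j=W^{-1}F_j^{(1)}+F_j^{(2)}W^{-1},\qquad\|F_j^{(1)}\|+\|F_j^{(2)}\|\le C\delta^3am.
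\end{equation}
By the induction hypothesis, $\|H^{1/2}J_j\|\le Cm$ and $\|WG_j\|+\|WJ_j\|\le Cm/a$. By symmetry, the same bounds hold with $H^{1/2}$ or $W$ on the right. Also $W$ commutes with $U$ and $K_\pm$.

Multiply the first two terms of $F_j$, and the first line of \eqref{eq:Q}, by $W$ on the left. Multiply the third term of $F_j$, and the second line of \eqref{eq:Q}, by $W$ on the right. Each product has norm at most $C(\delta^3a^2+m)m/a\le C\delta^3am$. The last line of \eqref{eq:Q}, multiplied by $W$, obeys the same bound. Indeed, $TL\le1$ and $T\|M_{j+1}\|\le1$ imply
\[
\|W\|\,T\|M_{j+1}\|\le1+\|M_{j+1}\|^{1/2}/a\le C.
\]
This proves \eqref{eq:F}.

\smallskip\noindent\textbf{Step 2: low frequencies.}
Let $\Pi$ be the spectral projector of $H$ onto $[0,\delta a^2)$, and let $\Pi^\perp=I-\Pi$. Then $\|\Pi\gL(G_j)\Pi\|\le2\delta a^2\|G_j\|$, and \eqref{eq:wave} yields
\[
\|\Pi D_{j+1}\Pi\|\le\gamma_j\|\Pi D_j\Pi\|+C\delta am.
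\]
Iterate from $j=\max\{0,k-n\}$, using $\gamma_j\le1-a$. The initial term either vanishes, because $\gamma_0=0$, or is at most $Ce^{-1/\delta^2}m$. Thus
\begin{equation}\label{eq:low}
\|\Pi D_k\Pi\|\le C\delta m.
\end{equation}

\smallskip\noindent\textbf{Step 3: high frequencies.}
We claim that
\begin{equation}\label{eq:high}
\|\Pi^\perp D_k\|+\|H^{1/2}\Pi^\perp G_k\|\le C\delta m.
\end{equation}
We may assume $\Pi^\perp\ne0$. Then $\delta a^2\le L\le\delta^3$, so $a\le\delta$ and $k\ge(k+r)/2\ge n+2$.

Put $j_0=k-n$. The truncated sequence $G_j\mathbf 1_{j\ge j_0}$ solves \eqref{eq:wave} with zero initial data and forcing
\[
\check F_{j_0-1}=G_{j_0},\qquad\check F_{j_0}=F_{j_0}-\gamma_{j_0}G_{j_0-1},\qquad\check F_j=F_j\quad(j>j_0).
\]
The first two terms have the form \eqref{eq:F}, with the bound $Cm/a$.

Consider an entry with row eigenvalue $h\in[\delta a^2,L]$ and column eigenvalue $h'\in[0,L]$. Put $\omega=\alpha(h,h')^{1/2}$. For this entry, \eqref{eq:wave} gives
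\[
\begin{pmatrix}\omega G_k\\D_k\end{pmatrix}=\sum_{j=j_0-1}^{k-1}\psi_j(\omega)\check F_j,\qquad\psi_j(\omega)=\Phi_{k-1}(\omega)\cdots\Phi_{j+1}(\omega)\begin{pmatrix}\omega\\1\end{pmatrix}.
\]
By \eqref{eq:alpha}, Lemma~\ref{lem:osc} applies. Together with the product rule, it gives
\[
|\psi_j|\le Ce^{-c\delta a(k-j)},\qquad|\partial_\omega\psi_j|\le C(k-j)e^{-c\delta a(k-j)}.
\]
Now use the variables $x=\sqrt h/a$ and $x'=\sqrt{h'}/a$. By \eqref{eq:alpha}, both partial derivatives of $\omega$ are bounded by $Ca$. The factor $\sqrt h/\omega$ is bounded by $C$, and its partial derivatives by $Ca/\omega\le C\delta^{-1/2}$. So the multipliers that take $\check F_j$ to $\Pi^\perp D_k$ and to $H^{1/2}\Pi^\perp G_k$ are bounded, along with their first partial derivatives, by
\[
\Theta_j=C\big(\delta^{-1/2}+a(k-j)\big)e^{-c\delta a(k-j)}.
\]

The factor $W^{-1}$ in \eqref{eq:F} divides such a multiplier by $1+x$ or by $1+x'$. We may therefore apply Lemma~\ref{lem:schur}, in the row variable for $F_j^{(1)}$ and in the column variable for $F_j^{(2)}$. Since $\sum_j\Theta_j\le C\delta^{-2}/a$, the left side of \eqref{eq:high} is at most
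\[
C\delta m+C\delta^{-2}e^{-c/\delta}\,m/a.
\]
We have $1/a\le3Ae^\ell$ and $1/\delta=(B/A)^{1/3}\ell$. The second term is thus at most $\delta m$ for large $B$, which proves \eqref{eq:high}.

\smallskip\noindent\textbf{Step 4: closing the induction.}
By \eqref{eq:high},
\[
\|H^{1/2}G_k\|\le\sqrt\delta\,a\|G_k\|+C\delta m\le m.
\]
Since $D_k$ is symmetric, \eqref{eq:low} and \eqref{eq:high} give $\|D_k\|\le C\delta m$. The last claim follows from $a_kG_k+M_k=-\gamma_k(D_k+G_{k-1}J_{k-1})$ and $m^2/a^2\le4\delta^3m$.
\end{proof}

We now interpolate the iterates. Put $N_k=-a_k\log(I+G_k)$ and
\[
\Omega(s)=e^{(s-s_k)N_k}\,\Omega_k\,e^{(s-s_k)N_k},\qquad s\in[s_k,s_{k+1}].
\]
This curve joins $\Omega_k$ to $\Omega_{k+1}$, and solves \eqref{eq:flow} with $\gE=N_k-M(s)$. Let $s_*\le s_{n_2}$ be maximal such that the curve is defined and satisfies $\|M\|\le m$ on $[s_0,s_*]$. The bound holds at $s_0$ by \eqref{eq:stage1} and \eqref{eq:Mxi}.

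Suppose that $s_k\le s_*$ and $k<n_2$. By Lemma~\ref{lem:momentum}, $\|G_k\|\le\frac12$, so the curve is defined up to $s_{k+1}$. The lemma also gives
\[
\|N_k-M_k\|\le\|a_kG_k+M_k\|+a_k\|G_k\|^2\le C\delta m_k,\qquad\|HN_k\|\le2a_k\sqrt L\,m_k.
\]
For $s_k\le s\le\min\{s_{k+1},s_*\}$, \eqref{eq:Mflow} and \eqref{eq:scales} then yield
\[
\|M(s)-M_k\|\le\frac4{a_k}\big(\|HN_k\|+m_k\|N_k\|\big)\le C\delta m_k.
\]
Since $m_k\le2m(s)$, we obtain $\|\gE\|\le C\delta m=C(A/B)^{1/3}m/\ell$ on $[s_0,s_*]$. For large $B$, Lemma~\ref{lem:flow} gives $\|M(s_*)\|\le\frac34m(s_*)$. By continuity, $s_*=s_{n_2}$. As $\mu s_{n_2}\ge A^2\ell/4$, we conclude for $A\ge8$ that
\begin{equation}\label{eq:stage2}
\|M_{n_2}\|\le m(s_{n_2})\le\mu e^{-A\ell/8}.
\end{equation}

A crude bound suffices for the mean. By \eqref{eq:mean}, the vector $z_k=(U^{1/2}b_k,b_k-b_{k-1})$ satisfies $z_{k+1}=\Phi_k(U^{1/2})z_k$, up to an error of norm at most $CT\sqrt L\,m_k|z_k|$. Sum $\gH$ over the eigendirections. Its square root is a norm comparable to $|z|$. By \eqref{eq:energy}, step $k$ multiplies this norm by at most $1+C(a_kL+T\sqrt L\,m_k)$. Moreover,
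\[
\sum_{k<n_2}a_kL\le C_A\ell^2,\qquad\sum_{k<n_2}T\sqrt L\,m_k\le L^{-1/2}\sum_{k\ge0}\frac{4A\ell r}{(k+r)^2}\le C_B\ell^{5/2}.
\]
Hence Stages 1 and 2 together multiply $|b|$ by at most $e^{C_B\ell^3}$.

\subsection{Stage 3}
After rescaling, $\alpha_\pm=(1\pm q)^2$. Thus $\frac12\le L\le C$ and $T\le2$. We also have $q\ge\frac16$ and $1-q\ge c/\sqrt\kappa$. Let $Z_k=(M_k,G_{k-1})$, normed by the sum of the spectral norms. If $\|Z_k\|\le c$, then \eqref{eq:G} and \eqref{eq:M} give $\|Z_{k+1}\|\le C\|Z_k\|$. By \eqref{eq:Q}, it follows that
\[
\|Z_{k+1}-\mathcal BZ_k\|\le C\|Z_k\|^2,
\]
where $\mathcal B$ acts on each pair of entries by
\[
\Psi(\alpha)=\begin{pmatrix}1-\alpha&q^2\alpha\\-1&q^2\end{pmatrix},\qquad\alpha=\alpha(h_i,h_j).
\]
For $\alpha\in[\alpha_-,\alpha_+]$, this matrix has determinant $q^2$ and trace in $[-2q,2q]$. Both eigenvalues therefore have modulus $q$. Unitary triangularization gives $\|\Psi^k\|\le C(k+1)q^k$, and the product rule gives $\|\partial_\alpha\Psi^k\|\le C(k+1)^3q^k$. By Lemma~\ref{lem:schur} in the variable $x=h'/L\in[1/\kappa,1]$,
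\[
\|\mathcal B^k\|\le C_1(k+1)^3q^k,
\]
with $C_1\ge1$ depending only on $\tau$.

We claim that
\begin{equation}\label{eq:local}
\|Z_k\|\le2C_1(k+1)^3q^k\|Z_0\|.
\end{equation}
By \eqref{eq:stage2}, $\kappa^{7/2}\|Z_0\|/\mu\le e^{(7/2-A/8)\ell}$, which is as small as we wish for large $A$. If \eqref{eq:local} holds for all indices $j<k$, then $\|Z_j\|\le C\kappa^{3/2}\|Z_0\|\le c$ for these indices. Duhamel's formula then gives
\[
\|Z_k\|\le C_1(k+1)^3q^k\|Z_0\|\Big(1+C\|Z_0\|\sum_{j\ge0}(j+1)^6q^j\Big).
\]
The sum is at most $C\kappa^{7/2}$, which closes the induction. In particular,
\[
\|M_k\|\le\tfrac\mu8\min\{1,(k+1)^3q^k\},\qquad\sum_{k\ge0}(k+1)\|M_k\|\le C.
\]
We have $\Lambda^{1/2}\tilde\Sigma_k^{-1}\Lambda^{1/2}=I-\Lambda^{1/2}M_k\Lambda^{1/2}$ and $\Sigma_k-\Sigma_\infty=K_+(\tilde\Sigma_k-\Lambda)K_+$. Therefore
\[
\err(\Sigma_k)\le8\|M_k\|/\mu\le(k+1)^3q^k.
\]

A zero mean stays zero. Otherwise, every eigenvalue $u$ of $U$ lies in $[\alpha_-,\alpha_+]$. Without the term $TM_kUb_k$, the recursion \eqref{eq:mean} for $(b_k,b_k-b_{k-1})$ acts in each eigendirection by a bounded matrix with the same trace and determinant as $\Psi(u)$. So $y_k=|(b_k,b_k-b_{k-1})|/((k+1)q^k)$ satisfies
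\[
y_k\le Cy_0+C\sum_{j<k}(j+1)\|M_j\|\,y_j.
\]
The discrete Gr\"onwall inequality gives $y_k\le Cy_0$. After $k$ steps of Stage 3, $|\Lambda^{-1/2}b|$ is thus at most $e^{C_B\ell^3}(k+1)q^k$ times its value before Stage 1.

Choose $n_3$ of order $\sqrt\kappa\,\ell^3$ such that $e^{C_B\ell^3}(n_3+1)^3q^{n_3}\le1$. Let $N$ be $n_3$ plus the number of steps in Stages 1 and 2. Then $N\le C_*\sqrt\kappa\,\ell^4$. Since $n_3+k+1\le(n_3+1)(k+1)$, we obtain \eqref{eq:main}.

It remains to prove \eqref{eq:relative}, for which we return to the original scale. In Stages 1 and 2 we have $\|G_k\|\le\frac12$ and $\eta_k^2(L+\|M_k\|+\|M_{k+1}\|)\le C$. By \eqref{eq:G} and \eqref{eq:M},
\[
\|M_{k+1}\|+\eta_k^{-2}\|G_k\|\le C\big(\|M_k\|+\gamma_k\eta_k^{-2}\|G_{k-1}\|\big).
\]
The number of these steps is bounded in terms of $\tau$ and $\ell$. Hence so is the growth of $\|M\|$ before Stage 3, after which \eqref{eq:local} applies. For the same reason, $L\|\tilde\Sigma\|$ and $\|\tilde\Sigma^{-1}\|/L$ are bounded in terms of $\tau$ and $\ell$ in Stages 1 and 2. They are also bounded in Stage 3, where $\|M\|\le\mu/8$. The identity $\Sigma-\Sigma_\infty=K_+\tilde\Sigma M\Lambda K_+$ now shows that $\err(\Sigma)$ is comparable to $\|M\|/L$ along the whole run, and \eqref{eq:relative} follows. \qed

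\end{document}
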